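\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Div}{div}

\title{A Short Proof that Polynomial Liouville Operators\\ into a Strictly Larger Fock Space are Compact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This manuscript gives a short proof of the theorem on which Rosenfeld and Kamalapurkar base singular dynamic mode decomposition. The theorem states that for a polynomial vector field $f$ on $\mathbb{R}^n$ and $0<\mu<\nu$, the Liouville operator $A_fg=\nabla g\cdot f$ is compact from the native space of $\exp(\mu x^Ty)$ to that of $\exp(\nu x^Ty)$. The proof applies $A_f$ to both arguments of the kernel and integrates the result against a Gaussian. It needs no intermediate space, no factorization of the operator, and no estimate of Taylor coefficients, and it is the same in every dimension. It also shows that $A_f$ is Hilbert--Schmidt. The manuscript ends by evaluating the Hilbert--Schmidt norm in terms of $f$ and its divergence.
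\end{abstract}

\section{Introduction}

The purpose of this manuscript is to derive the compactness theorem of Rosenfeld and Kamalapurkar \cite[Theorem 3.4]{singular} from a single identity for the exponential dot product kernel.

Dynamic mode decomposition (DMD) builds a model of a system $\dot x=f(x)$ from finite rank approximations of an operator attached to the system. In continuous time a natural choice is the Liouville operator, $A_fg=\nabla g\cdot f$. Such approximations can converge in norm only to a compact operator, and a Liouville operator acting on one space is usually not even bounded. The remedy in \cite{singular} is to enlarge the range. Write $F^2_\mu(\mathbb{R}^n)$ for the native space of $\exp(\mu x^Ty)$, also called the real Fock space. If $f$ is polynomial and $0<\mu<\nu$, then $A_f:F^2_\mu(\mathbb{R}^n)\to F^2_\nu(\mathbb{R}^n)$ is compact, and its singular value decomposition supplies the dynamic modes.

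The proof in \cite{singular} inserts a third space between the domain and the range, and factors each term $f_i\,\partial/\partial x_i$ through it. Two auxiliary results are then required, each resting on an estimate of weighted Taylor coefficients. The first is that differentiation into the intermediate space is compact, for which the reader is referred to an analogous computation in weighted Hardy spaces. The second is that multiplication by a polynomial out of that space is bounded, which is written out for monomials in one variable. The same route is recalled in \cite{convergent}, and the intermediate space appears again in the version for control systems \cite[Theorem 1]{control}.

Here the operator is kept whole. For the orthonormal monomials $e_\alpha$ of the domain, the individual norms $\|A_fe_\alpha\|$ are never examined. The sum $\sum_\alpha|A_fe_\alpha(z)|^2$ is a second derivative of the kernel, and is therefore a polynomial in $z$ and $\bar z$ times $e^{\mu|z|^2}$. The squared norm of the range is an integral against $e^{-\nu|z|^2}$, so $\sum_\alpha\|A_fe_\alpha\|^2$ is finite as soon as $\mu<\nu$. In comparison with the earlier proof, this argument:
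\begin{enumerate}
\item Removes the intermediate space and both auxiliary results.
\item Treats all dimensions and all polynomial symbols at once, with Cauchy--Schwarz as its only inequality.
\item Reaches the stronger conclusion that $A_f$ is Hilbert--Schmidt, with an exact expression for the Hilbert--Schmidt norm.
\end{enumerate}

The technique has a long history. Summing over a basis under an integral sign to find a Hilbert--Schmidt norm is familiar from the work of Shapiro and Taylor on composition operators \cite{shapiro}, and Russo and Rosenfeld use a test of this kind for weighted composition variants of Liouville operators on the Hardy space \cite{russo}. The integral form of the Fock norm is taken from Bargmann \cite{bargmann}. The closest antecedent in method is Br\"and\'en's boundedness criterion between Fock spaces of different weights \cite[Theorem 3.4]{branden}, which also applies an operator to the exponential kernel and then uses Cauchy--Schwarz. The closest in content is the compactness of scaled Liouville operators with polynomial symbols \cite[Theorem 8 and Corollary 9]{scaled}, which is compared with the theorem in Section \ref{sec:discussion}. The contribution of this manuscript is to apply the classical technique to the theorem of \cite{singular} and to evaluate the resulting norm. None of the results just cited is assumed in the proofs.

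\section{Reproducing Kernel Hilbert Spaces}

Fix $\mu>0$, and for each multi-index $\alpha\in\mathbb{N}^n$ (with $0\in\mathbb{N}$) set $e_\alpha(z):=\sqrt{\mu^{|\alpha|}/\alpha!}\,z^\alpha$. The exponential series reads
\begin{equation}\label{eq:kernel}
\sum_\alpha e_\alpha(z)e_\alpha(w)=e^{\mu z^Tw},\qquad z,w\in\mathbb{C}^n.
\end{equation}
The reproducing kernel Hilbert space $F^2_\mu(\mathbb{R}^n)$ of this kernel has $\{e_\alpha\}$ as an orthonormal basis. That is, it consists of the functions $g=\sum_\alpha c_\alpha e_\alpha$ with real $c_\alpha$ and $\|g\|_\mu^2:=\sum_\alpha c_\alpha^2<\infty$. Each such power series converges absolutely on all of $\mathbb{C}^n$, by Cauchy--Schwarz and \eqref{eq:kernel} with $w=\bar z$.

Call a function \emph{real entire} if it is entire on $\mathbb{C}^n$ and has real Taylor coefficients, and identify it with its restriction to $\mathbb{R}^n$. Then $F^2_\mu(\mathbb{R}^n)$ is the set of real entire functions $h=\sum_\alpha a_\alpha z^\alpha$ for which
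\begin{equation}\label{eq:norm}
\|h\|_\mu^2=\sum_\alpha a_\alpha^2\frac{\alpha!}{\mu^{|\alpha|}}
\end{equation}
is finite. In what follows $\mu$ is the parameter of the domain, $\nu$ is the parameter of the range, and $\{e_\alpha\}$ is always the basis of the domain.

\section{Compact Liouville Operators}

This section contains the whole proof. Section \ref{sec:classical} recalls the integral form of the norm, and Section \ref{sec:several} combines it with \eqref{eq:kernel}.

\subsection{A Formula from Classical Function Theory}\label{sec:classical}

For $\nu>0$ let $d\lambda_\nu(z):=(\nu/\pi)^ne^{-\nu|z|^2}dV(z)$, where $dV$ is Lebesgue measure on $\mathbb{C}^n$. The next formula is standard \cite{bargmann}, and it often serves as the definition of the norm.

\begin{lemma}\label{lem:integral}
If $h$ is real entire, then $\|h\|_\nu^2=\int_{\mathbb{C}^n}|h|^2\,d\lambda_\nu$, where both sides may be infinite.
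\end{lemma}

\begin{proof}
Write $h=\sum_\alpha a_\alpha z^\alpha$ and $z_j=r_je^{i\theta_j}$. By Parseval's identity, the mean of $|h|^2$ over the angles is $\sum_\alpha a_\alpha^2r^{2\alpha}$. Integrate this nonnegative series over the radii, using $2\nu\int_0^\infty t^{2k+1}e^{-\nu t^2}dt=k!/\nu^k$.
\end{proof}

\subsection{Compactness in Any Number of Variables}\label{sec:several}

\begin{theorem}[{\cite[Theorem 3.4]{singular}}]\label{thm:main}
Let $0<\mu<\nu$, and let $f:\mathbb{R}^n\to\mathbb{R}^n$ have polynomial entries. Then $A_fg=\nabla g\cdot f$ defines a compact operator from all of $F^2_\mu(\mathbb{R}^n)$ into $F^2_\nu(\mathbb{R}^n)$.
\end{theorem}

\begin{proof}
Power series may be differentiated term by term. Applying $A_f$ to \eqref{eq:kernel} in the variable $z$ gives $\sum_\alpha A_fe_\alpha(z)\,e_\alpha(w)=\mu\,w^Tf(z)\,e^{\mu z^Tw}$. Apply $A_f$ once more, now in $w$, and set $w=\bar z$. Since $f$ and $e_\alpha$ have real coefficients, the result is
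\[
\sum_\alpha|A_fe_\alpha(z)|^2=\left(\mu|f(z)|^2+\mu^2|\bar z^Tf(z)|^2\right)e^{\mu|z|^2}.
\]
Integrating against $\lambda_\nu$ and using Lemma \ref{lem:integral} yields
\begin{equation}\label{eq:sum}
\sum_\alpha\|A_fe_\alpha\|_\nu^2=\left(\frac{\nu}{\pi}\right)^n\int_{\mathbb{C}^n}\left(\mu|f(z)|^2+\mu^2|\bar z^Tf(z)|^2\right)e^{-(\nu-\mu)|z|^2}dV(z).
\end{equation}
This is the integral of a polynomial against a Gaussian, so it is finite.

Let $P_M$ be the orthogonal projection onto the span of $\{e_\alpha:|\alpha|<M\}$. For $g=\sum_\alpha c_\alpha e_\alpha\in F^2_\mu(\mathbb{R}^n)$, the real entire function $A_fg-A_fP_Mg$ equals $\sum_{|\alpha|\ge M}c_\alpha A_fe_\alpha$ at every point of $\mathbb{C}^n$. Cauchy--Schwarz at each point, followed by integration against $\lambda_\nu$, gives
\begin{equation}\label{eq:tail}
\|A_fg-A_fP_Mg\|_\nu^2\le\|g\|_\mu^2\sum_{|\alpha|\ge M}\|A_fe_\alpha\|_\nu^2.
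\end{equation}
With $M=0$, this shows that $A_f$ maps $F^2_\mu(\mathbb{R}^n)$ boundedly into $F^2_\nu(\mathbb{R}^n)$. With $M\to\infty$, it shows that $A_f$ is the norm limit of the finite rank operators $A_fP_M$. Hence $A_f$ is compact.
\end{proof}

\begin{remark}\label{rem:entire}
The left side of \eqref{eq:sum} is the squared Hilbert--Schmidt norm $\|A_f\|_{HS}^2$. The assumption that $f$ is polynomial was used only to see that it is finite. Thus \eqref{eq:sum} holds for every $f$ with real entire entries, and by \eqref{eq:tail} such an $f$ defines a Hilbert--Schmidt operator $A_f:F^2_\mu(\mathbb{R}^n)\to F^2_\nu(\mathbb{R}^n)$ exactly when the integral converges.
\end{remark}

\section{Recovering the Hilbert--Schmidt Norm from the Dynamics}

The integral in \eqref{eq:sum} can be evaluated. This is not needed for Theorem \ref{thm:main}, but it shows how the operator depends on the dynamics and on the gap between the two parameters.

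\begin{proposition}\label{prop:hs}
Let $0<\mu<\nu$ and $\delta:=\nu-\mu$, and let $f=(f_1,\ldots,f_n)^T$ have real entire entries. Then $A_f$ is a Hilbert--Schmidt operator from $F^2_\mu(\mathbb{R}^n)$ to $F^2_\nu(\mathbb{R}^n)$ if and only if $f_1,\ldots,f_n$ and $\Div f$ belong to $F^2_\delta(\mathbb{R}^n)$. In that case
\begin{equation}\label{eq:hs}
\|A_f\|_{HS}^2=\left(\frac{\nu}{\delta}\right)^n\left(\frac{\mu\nu}{\delta}\sum_{j=1}^n\|f_j\|_\delta^2+\frac{\mu^2}{\delta^2}\|\Div f\|_\delta^2\right).
\end{equation}
\end{proposition}

\begin{proof}
The right side of \eqref{eq:sum} is $(\nu/\delta)^n\int(\mu|f|^2+\mu^2|\bar z^Tf|^2)\,d\lambda_\delta$, and $\mu+\mu^2/\delta=\mu\nu/\delta$. By Lemma \ref{lem:integral} and Remark \ref{rem:entire}, it therefore suffices to prove the following identity in $[0,\infty]$:
\begin{equation}\label{eq:div}
\int_{\mathbb{C}^n}|\bar z^Tf(z)|^2\,d\lambda_\delta(z)=\frac1\delta\sum_{j=1}^n\|f_j\|_\delta^2+\frac1{\delta^2}\|\Div f\|_\delta^2.
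\end{equation}

Suppose first that $f$ is polynomial. Real polynomials $p$ and $q$ satisfy the usual adjoint relation $\langle p,z_kq\rangle_\delta=\delta^{-1}\langle\partial_kp,q\rangle_\delta$, as can be checked on monomials from \eqref{eq:norm}. Since $|\bar z^Tf|^2=\sum_{j,k}(z_jf_k)\overline{(z_kf_j)}$, the polarized form of Lemma \ref{lem:integral} shows that the left side of \eqref{eq:div} equals
\[
\sum_{j,k}\langle z_jf_k,z_kf_j\rangle_\delta
=\frac1\delta\sum_j\langle f_j+z_j\Div f,\,f_j\rangle_\delta
=\frac1\delta\sum_j\|f_j\|_\delta^2+\frac1{\delta^2}\|\Div f\|_\delta^2.
\]

In general, write $f=\sum_{m\ge0}f^{(m)}$ with $f^{(m)}$ homogeneous of degree $m$. The substitution $z\mapsto e^{i\theta}z$ preserves $\lambda_\delta$ and turns $\bar z^Tf(z)$ into $\sum_me^{i(m-1)\theta}\bar z^Tf^{(m)}(z)$. Averaging over $\theta$ with Parseval's identity shows that the left side of \eqref{eq:div} is the sum of its values for the fields $f^{(m)}$. The same is true of the right side by \eqref{eq:norm}, so the polynomial case gives \eqref{eq:div}.
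\end{proof}

\begin{example}
Let $n=1$ and $f(x)=x$. Then $A_fe_m=me_m$, so $\|A_fe_m\|_\nu^2=m^2(\mu/\nu)^m$. For $\mu<\nu$ these numbers sum to $\mu\nu(\mu+\nu)/\delta^3$, in agreement with \eqref{eq:hs}. For $\nu\le\mu$ they are unbounded, so the strict inequality in Theorem \ref{thm:main} cannot be dropped.
\end{example}

\begin{example}
The pendulum, $f(x)=(x_2,-\sin x_1)^T$, has zero divergence, and \eqref{eq:norm} gives $\|x_2\|_\delta^2=1/\delta$ and $\|\sin x_1\|_\delta^2=\sinh(1/\delta)$. Although $f$ is not polynomial, $A_f$ is compact whenever $0<\mu<\nu$, with $\|A_f\|_{HS}^2=\mu(\nu/\delta)^3\left(1/\delta+\sinh(1/\delta)\right)$.
\end{example}

\section{Discussion}\label{sec:discussion}

Differentiation and multiplication by a coordinate are both unbounded on a single Fock space. A proof that handles them separately must give each of them part of the gap $\nu-\mu$, and this is the role of the third space in \cite{singular}. In \eqref{eq:sum} the two operations together contribute only a polynomial factor, and the gap is used once. The one additional ingredient is the passage to complex arguments in Lemma \ref{lem:integral}.

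There is another route to Theorem \ref{thm:main}, through the scaled Liouville operators $A_{f,a}g(x)=a\nabla g(ax)\cdot f(x)$ of \cite{scaled}. For $0<a<1$, the dilation $Ug(x)=g(ax)$ is unitary from $F^2_1(\mathbb{R}^n)$ onto $F^2_{a^2}(\mathbb{R}^n)$, and $A_{f,a}=A_fU$. For such $a$, the compactness of $A_{f,a}$ in \cite[Corollary 9]{scaled} is therefore equivalent to the case $\mu=a^2$, $\nu=1$ of the theorem. That corollary is deduced from a criterion which weighs the monomials of $f$ one at a time. A direct proof in this spirit splits $A_f$ into the weighted shifts $x^\beta\partial_j$, computes their weights as ratios of multi-index factorials, and shows that the weights tend to zero. The proof in Section \ref{sec:several} needs none of these steps, because the exponential series has already summed the factorials. Splitting $A_f$ also discards the cross terms between its pieces, which are needed to obtain the divergence in \eqref{eq:hs}.

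Proposition \ref{prop:hs} characterizes the Hilbert--Schmidt property. For compactness alone, its condition is claimed only to be sufficient.

\section{Conclusion}

For polynomial $f$ and $0<\mu<\nu$, the compactness of $A_f:F^2_\mu(\mathbb{R}^n)\to F^2_\nu(\mathbb{R}^n)$ follows from two differentiations of the kernel and the convergence of one Gaussian integral. That integral is the squared Hilbert--Schmidt norm of the operator. For real entire $f$, it is finite exactly when the entries and the divergence of $f$ lie in $F^2_{\nu-\mu}(\mathbb{R}^n)$.

\end{document}
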